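\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{counterexample}[theorem]{Counterexample}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P(\R^d)}
\newcommand{\eps}{\varepsilon}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Level-Set Identifiability and Sharp Stability of\\ Generative Drifting in the Mat\'ern Kernel Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
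A drifting model moves its samples along the difference of two mean-shift fields, one built from the data and one from the model. Lee and Chun proved, for Gaussian and Mat\'ern kernels and their products, that the two laws agree if this difference vanishes everywhere. We strengthen their theorem in two ways. First, for Mat\'ern kernels and their products it suffices that the field vanish on one level set, where the two kernel-smoothed densities are equal. A single Gaussian factor destroys this property. Second, we determine the optimal rate at which a small field forces a small error. For the Laplace kernel on $\R^d$, suppose the field has root mean square $\eps$ under the smoothed model law. Then the smoothed laws are $O(\eps^{(d+1)/(d+2)})$ apart in total variation, and the laws themselves are $O(\eps^{1/(d+2)})$ apart in the bounded Lipschitz metric. This holds for every model law and every target with an exponential moment at the decay rate of the kernel. No derivative of the field, tail term, or tightness assumption is needed. Both exponents are optimal, as is the exponential rate. The same results hold, with adjusted exponents, for all Mat\'ern kernels in dimension at least two, and they yield a finite-sample error bound.
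\end{abstract}

\section{Introduction}

\subsection{Generative drifting}

\noindent The drifting method of Deng et al.~\cite{deng} trains a one-step generator by regressing each output $x$ toward $x+V_{p,q}(x)$, where $p$ is the data law and $q$ is the current model law. Given a positive kernel $\kappa$ on $\R^d$ and a finite signed measure $\mu$, put
\[
u_\mu(x):=\int\kappa(x-y)\,\mu(dy),\qquad
w_\mu(x):=\int(y-x)\kappa(x-y)\,\mu(dy).
\]
The field is
\[
V_{p,q}:=\frac{w_p}{u_p}-\frac{w_q}{u_q},
\]
and \cite{deng} uses the Laplace kernel $\kappa(z)\propto e^{-|z|/\ell}$. We normalize $\int\kappa=1$, so that $u_p$ and $u_q$ are probability densities, and we measure lengths in units of the bandwidth $\ell$.

\subsection{Problem formulation and main results}

\noindent The main theorem of Lee and Chun \cite[Theorems 3.7 and 3.17]{lc} states that $V_{p,q}\equiv0$ on $\R^d$ implies $p=q$ whenever $\kappa$ is a blockwise product of Gaussian and Mat\'ern kernels. They also treat small fields. For Mat\'ern kernels, their quantitative estimate \cite[Theorem 4.5]{lc} involves the divergence of a weighted field on all of $\R^d$, the mass outside a box, and constants depending on $q$. Their convergence theorem \cite[Theorem 4.10]{lc} assumes tightness and gives no rate.

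We measure the field and the smoothed error by
\[
\cL(p,q):=\Bigl(\int|V_{p,q}|^2u_q\Bigr)^{1/2},\qquad
D(p,q):=\tfrac12\|u_p-u_q\|_{L^1}.
\]
Thus $\cL^2$ is the mean squared drift at model samples perturbed by noise of law $\kappa$. The noise cannot be omitted: if $p$ is symmetric and $q=\delta_0$, then $\int|V_{p,q}|^2dq=0$. We ask three questions.
\begin{enumerate}[label=(Q\arabic*)]
\item \emph{Identifiability.} Must the field vanish everywhere in order to identify $p$?
\item \emph{Stability.} Does $\cL(p,q)$ alone control the error, uniformly in $q$?
\item \emph{Sharpness.} What is the best rate, and what tails may the target have?
\end{enumerate}

\noindent For (Q1), it is enough that $V_{p,q}$ vanish on the \emph{crossing set} $\{u_p=u_q\}$ if all factors are Mat\'ern, and on any neighborhood of that set in general (Theorem~\ref{thm:cross}). This contains the identifiability theorems of \cite{lc}. With a Gaussian factor the crossing set itself is insufficient (Counterexample~\ref{cex:gauss}).

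For (Q2), our main result is an explicit inequality valid for arbitrary $p$ and $q$ (Theorem~\ref{thm:main}). For the Laplace kernel it gives, with $\dBL$ the bounded Lipschitz metric and $C$ an absolute constant,
\begin{equation}\label{eq:laplace}
D\le(A\cL)^{\frac{d+1}{d+2}},\qquad
\dBL\le9(d+1)(A\cL)^{\frac1{d+2}},\qquad
A=C\sqrt d\,\Bigl(\int e^{|y|}p(dy)\Bigr)^2,
\end{equation}
for every $q$, provided $A<\infty$ (Corollary~\ref{cor:global}). Since empirical measures are allowed, a finite-sample bound follows (Corollary~\ref{cor:sample}); guarantees of this kind were left open in \cite{lc}.

For (Q3), neither exponent can be increased, even for one fixed compactly supported target and with $\cL$ replaced by the supremum of the field (Theorem~\ref{thm:sharp}). Finiteness of $\int e^{\theta|y|}dp$ for all $\theta<1$ does not even give qualitative stability (Counterexample~\ref{cex:tail}).

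The stability results cover a Mat\'ern kernel of smoothness $\nu$ when $d+2\nu\ge2$. We do not prove them for product kernels, or when $d=1$ and $\nu<1/2$.

\subsection{Related work}

\noindent The closest work is \cite{lc}, from which we take the companion identity \eqref{eq:comp} and the division of the problem into recovery of $u_p$ followed by deconvolution. We do not use its Wronskian and renormalization argument. Its stability estimate is linear in a residual containing derivatives, so neither that estimate nor ours formally contains the other. Theorem~\ref{thm:sharp} shows that linearity must be given up when only the size of the field is known.

For the Gaussian kernel the field is a difference of scores (see, e.g., \cite{lai}). Then $\cL^2$ is a multiple of a relative Fisher information, which controls total variation under a Poincar\'e inequality \cite{glwy}. Kazanskii et al.~\cite{kaz} show that a Gaussian field vanishing on an open set identifies the target, and note that their analyticity argument does not apply to the Laplace kernel. Other kernels give nonconservative fields in general \cite{franz}. For the Laplace kernel, Balasubramanian~\cite{bala} obtains a coercivity estimate with a scale-mismatch error and uses it to bound the residual drift. Andersson and Mol\'en~\cite{am} derive total variation certificates for densities in or near a fixed finite-dimensional space. St\'ephanovitch and Aamari~\cite{sa} use high-frequency targets to bound from below the convergence time of the drifting flow. Our lower bound also uses oscillations, placed where the mean shift of the target vanishes.

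Several tools are adapted from elsewhere. Proposition~\ref{prop:entropy} is a stationary, two-drift form of the Bregman entropy computation for L\'evy--Fokker--Planck equations in Gentil and Imbert~\cite{gi}. The bounded test function in Step~3 of Theorem~\ref{thm:main} follows the method of Boccardo and Gallou\"et~\cite{bg} for measure data. Lemma~\ref{lem:interp}(a) is an inequality of Landau--Kolmogorov type, proved by the classical route through Markov's polynomial inequality \cite{dl}. Poincar\'e inequalities for convolutions are studied in \cite{ww}.

\section{Notation and preliminary facts}

\noindent We write $\cP$ for the Borel probability measures, $B_r$ for the open ball of radius $r$ about the origin, and $\|\mu\|:=|\mu|(\R^d)$. The metric
\[
\dBL(p,q):=\sup\Bigl\{\int\varphi\,d(q-p):\ \|\varphi\|_\infty\le1,\ \operatorname{Lip}\varphi\le1\Bigr\}
\]
induces weak convergence. The Poincar\'e constant $P(\varrho)\in[0,\infty]$ of $\varrho\in\cP$ is the least $P$ such that $\Var_\varrho\phi\le P\int|\nabla\phi|^2d\varrho$ for all bounded $C^1$ functions $\phi$ with bounded gradient. For fixed $p,q$ we abbreviate $V=V_{p,q}$ and $h=u_q/u_p$, so that
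\begin{equation}\label{eq:flux}
u_qV=hw_p-w_q.
\end{equation}
We use the following known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item Let $H_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$. For $s>0$ the Bessel kernel
\[
G_s:=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-t}H_t\,dt
\]
is a positive probability density with Fourier transform $(1+|\xi|^2)^{-s/2}$ and second moment $sd$ \cite[Chapter V]{stein}. Put $G_0=\delta_0$. The Mat\'ern kernel of smoothness $\nu>0$ is
\[
\kappa(z)=G_m(z)=c\,|z|^\nu K_\nu(|z|),\qquad m:=d+2\nu.
\]
The Laplace kernel has $\nu=1/2$ and $m=d+1$.

\item This kernel is continuous, radially decreasing, and in $W^{1,1}$. By the standard formulas for $K_\nu$ \cite[Chapter 10]{dlmf},
\[
\kappa(z)\asymp(1+|z|)^{\nu-1/2}e^{-|z|},\qquad
|\partial^\gamma\kappa(z)|\le C_\gamma\kappa(z)\quad(|z|\ge\tfrac12).
\]
The quantity $|\nabla\log\kappa|=K_{\nu-1}/K_\nu$ is at most $1$ if $\nu\ge1/2$, and at most $C(1+|z|^{2\nu-1})$ otherwise. Hence the even function
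\[
M(y):=\sup_x\frac{\kappa(x-y)}{\kappa(x)}
\]
is at most $e^{|y|}$ if $\nu\ge1/2$, and at most $C(1+|y|)^{1/2-\nu}e^{|y|}$ otherwise.

\item For the Mat\'ern kernel, $z\kappa(z)=-m\nabla G_{m+2}(z)$, as one sees by Fourier transformation. This function is $C^1$, and it and its first derivatives lie in $C_0\cap L^1$. The same is therefore true of $w_\mu$ for every finite signed measure $\mu$, and
\begin{equation}\label{eq:comp}
w_\mu=m\nabla(G_{m+2}*\mu),\qquad
\nabla\cdot w_\mu=m(G_2*u_\mu-u_\mu).
\end{equation}
See \cite[Lemma 3.3 and Proposition 3.9]{lc}. For the Gaussian kernel of variance $\sigma^2$ one has instead $w_\mu=\sigma^2\nabla u_\mu$.

\item If probability densities satisfy $a\varrho\le\varrho'\le b\varrho$, then $P(\varrho')\le(b/a)P(\varrho)$ \cite{hs}. A probability density $e^{-U}$ with $U\in C^2$ and $\liminf_{|x|\to\infty}x\cdot\nabla U(x)/|x|>0$ has finite Poincar\'e constant \cite{bbcg}. A radial log-concave density satisfies $P(\varrho)\le Cd^{-1}\int|x|^2\varrho$ with $C$ absolute \cite{bobkov}.
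\end{enumerate}

\section{Identifiability}

\subsection{Identifiability from the crossing set}

\noindent The second identity in \eqref{eq:comp} expresses $\nabla\cdot w_\mu$ through an averaging operator. Averaging loses mass from the set where $u_\mu$ is positive, and this loss has to appear as a flux of $w_\mu$ through the boundary. The next lemma makes this precise without any regularity of that boundary.

\begin{lemma}[Flux through the nodal set]\label{lem:nodal}
Let $\kappa$ be a Mat\'ern kernel with any $\nu>0$, and let $\mu$ be a finite signed measure. If $w_\mu=0$ on $\{u_\mu=0\}$, then $U:=\{u_\mu>0\}$ is empty or has Lebesgue-null complement.
\end{lemma}

\begin{proof}
Write $w=w_\mu$ and $f=u_\mu$. The set $U$ is open and $w=0$ on $\partial U$. For $\eps>0$, the function $\mathbf 1_U\sgn(w_j)(|w_j|-\eps)_+$ vanishes near $\partial U$ and outside a compact set. It is thus Lipschitz with compact support, and integrating its $j$th derivative gives
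\[
\int_{U\cap\{|w_j|>\eps\}}\partial_jw_j=0.
\]
The function $\partial_jw_j$ is integrable and vanishes almost everywhere on $\{w_j=0\}$. Letting $\eps\downarrow0$ and summing over $j$ yields $\int_U\nabla\cdot w=0$. By \eqref{eq:comp},
\[
\int_Uf=\int_UG_2*f\le\int_UG_2*f_+=\int_Uf-\int_{U^c}G_2*f_+.
\]
If $U$ is nonempty, then $G_2*f_+>0$ everywhere, so $U^c$ is null.
\end{proof}

Now let $\R^d=\R^{d_1}\times\dots\times\R^{d_k}$ and
\begin{equation}\label{eq:product}
\kappa(z)=\prod_{\alpha=1}^k\kappa_\alpha(z^{(\alpha)}),
\end{equation}
where each factor is a Gaussian or Mat\'ern kernel with its own parameters. These are exactly the block-separable companion-elliptic kernels of \cite{lc}. The Euclidean and $\ell^1$ Laplace kernels are among them.

\begin{theorem}[Identifiability from the crossing set]\label{thm:cross}
Let $\kappa$ be as in \eqref{eq:product}, let $p,q\in\cP$, and put $\Sigma:=\{u_p=u_q\}$. Each of the following conditions implies $p=q$.
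\begin{enumerate}[label=(\roman*)]
\item All factors are Mat\'ern, and $V_{p,q}=0$ on $\Sigma$.
\item $V_{p,q}=0$ on some open set containing $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu=q-p$ and $U=\{u_\mu>0\}$. By \eqref{eq:flux}, $w_\mu=0$ on $\Sigma$. Fix a block $\alpha$ and freeze the other variables $x^{(\beta)}$, $\beta\ne\alpha$. We claim that $\mathbf 1_U$ is almost everywhere constant on the resulting fiber.

Suppose $\kappa_\alpha$ is Mat\'ern. Let $\mu'$ be the projection to $\R^{d_\alpha}$ of the finite signed measure $\prod_{\beta\ne\alpha}\kappa_\beta(x^{(\beta)}-y^{(\beta)})\,\mu(dy)$. On the fiber, $u_\mu$ and $w_\mu^{(\alpha)}$ are the functions $u_{\mu'}$ and $w_{\mu'}$ formed with $\kappa_\alpha$. Lemma~\ref{lem:nodal}, after rescaling, proves the claim.

Suppose $\kappa_\alpha$ is Gaussian, so that (ii) holds. Then $V^{(\alpha)}=-\sigma_\alpha^2\nabla_\alpha\log h$. Hence the set $\{h=1\}$ is both open and closed in the fiber. Either $u_\mu$ vanishes on the whole fiber or it has no zero there, and the claim follows in both cases.

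By Fubini's theorem, $\mathbf 1_U$ is invariant up to null sets under translations within any block. These generate all translations, so $U$ or $U^c$ is null. Since $\int u_\mu=0$, it is $U$ that is null. Thus $u_\mu\le0$, and then $u_\mu=0$. Finally $\widehat\kappa>0$ gives $\mu=0$.
\end{proof}

\subsection{Failure in the presence of a Gaussian factor}

\noindent Within the class \eqref{eq:product}, the hypothesis on the factors in Theorem~\ref{thm:cross}(i) is also necessary.

\begin{counterexample}[A degenerate Gaussian crossing]\label{cex:gauss}
If some factor in \eqref{eq:product} is Gaussian, there are $p\ne q$ with $V_{p,q}=0$ on $\{u_p=u_q\}$.
\end{counterexample}

\begin{proof}
After relabeling and scaling, $\kappa(z)=\gamma(z_1)\kappa'(z')$ with $\gamma(t)=e^{-t^2/2}$ and $z'=(z_2,\dots,z_d)$. The function $t^3e^{-t^2/4}$ is a linear combination of the first and third derivatives of $\gamma*\gamma$. It therefore equals $\gamma*g$ for an odd Schwartz function $g$. Take $q=cg_+\otimes\delta_0$ and $p=cg_-\otimes\delta_0$, with $c^{-1}=\int g_+$. Then
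\[
u_q(x)-u_p(x)=c\,x_1^3e^{-x_1^2/4}\kappa'(x').
\]
The crossing set is $\{x_1=0\}$, and $V_1=-\partial_1\log h$ vanishes there. The other components of $V$ vanish identically, because both measures lie on the first axis.
\end{proof}

\section{Stability}

\noindent In this section $\kappa=G_m$ with $m=d+2\nu\ge2$. Section~\ref{ss:tools} gives a quantitative form of the flux argument and two auxiliary inequalities. Section~\ref{ss:main} proves the main estimate, Section~\ref{ss:cons} draws its consequences, and Section~\ref{ss:sharp} shows that they are sharp.

\subsection{The entropy identity and auxiliary inequalities}\label{ss:tools}

\noindent We first record the integrability needed to differentiate functions of $h$.

\begin{lemma}[Uniform score bound]\label{lem:score}
The constant
\[
I:=\sup_{p,q\in\cP}\int|\nabla\log u_p|^2u_q
\]
is finite, and $I\le1$ if $\nu\ge1/2$. In particular, $u_p,u_q,h\in H^1_{\mathrm{loc}}$ and $\int|\nabla\log h|^2u_r\le4I$ for $r=p,q$.
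\end{lemma}

\begin{proof}
If $\nu\ge1/2$, then $|\nabla u_p|\le u_p$ by (F2). If $\nu<1/2$, then $d\ge2$, so $k(z):=|z|^{2\nu-1}\mathbf 1_{B_1}(z)$ is in $L^2$. By (F2), $|\nabla u_p|\le C(u_p+k*p)$. For every $x_0$, Minkowski's inequality gives
\[
\|k*p\|_{L^2(x_0+B_1)}\le\|k\|_{L^2}\,p(x_0+B_2),
\]
whereas $u_p\ge(\inf_{B_3}\kappa)\,p(x_0+B_2)$ on $x_0+B_1$. Thus the $L^2$ norm of $\nabla\log u_p$ on a unit ball is bounded independently of the ball and of $p$. As $\kappa$ decays exponentially, $\int|\nabla\log u_p(x)|^2\kappa(x-y)\,dx$ is bounded uniformly in $y$ and $p$. Integrate against $q(dy)$.
\end{proof}

For a continuous $\omega:(0,\infty)\to[0,\infty)$, define the Bregman divergence
\[
\mathcal B_\omega(a,b):=\int_b^a(a-t)\,\omega(t)\,dt\ \ge0,\qquad a,b>0.
\]
Although $V$ is not a score difference, its correlation with $-\nabla h$ is nonnegative on every band of levels of $h$, and can be computed exactly.

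\begin{proposition}[Entropy identity]\label{prop:entropy}
Let $p,q\in\cP$. If $\omega$ has compact support in $(0,\infty)$, then
\begin{equation}\label{eq:entropy}
m\iint G_2(x-y)\,\mathcal B_\omega\bigl(h(y),h(x)\bigr)\,u_p(y)\,dx\,dy
=-\int\omega(h)\,V\cdot\nabla h\;u_q.
\end{equation}
For general $\omega$, the left side is at most $\int\omega(h)|V||\nabla h|\,u_q$.
\end{proposition}

\begin{proof}
Put $\Phi(t)=\int_0^t(t-s)\omega(s)\,ds$ and $\Lambda(t)=t\Phi'(t)-\Phi(t)$. Both $\Phi'$ and $\Lambda$ are bounded $C^1$ functions, with derivatives $\omega(t)$ and $t\omega(t)$. The vector field
\[
X:=\Phi'(h)w_q-\Lambda(h)w_p
\]
belongs to $L^1\cap W^{1,1}_{\mathrm{loc}}$. Since $\Phi'(h)u_q-\Lambda(h)u_p=\Phi(h)u_p$, identities \eqref{eq:flux} and \eqref{eq:comp} give
\begin{equation}\label{eq:divX}
\nabla\cdot X=-\omega(h)\,V\cdot\nabla h\;u_q
+m\bigl[\Phi'(h)\,G_2*u_q-\Lambda(h)\,G_2*u_p-\Phi(h)u_p\bigr].
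\end{equation}
Each term in the bracket is integrable. The first term on the right is bounded by $C|\nabla\log h|(|w_p|+|w_q|)$. This is integrable by Lemma~\ref{lem:score} and Cauchy--Schwarz, because $\int|w_r|^2/u_r\le\int|z|^2\kappa<\infty$ for $r=p,q$. Testing against cutoffs that increase to $1$ now shows $\int\nabla\cdot X=0$.

The integral of the bracket in \eqref{eq:divX} equals
\[
\iint G_2(x-y)\bigl[\Phi(h(x))+\Phi'(h(x))(h(y)-h(x))-\Phi(h(y))\bigr]u_p(y)\,dx\,dy.
\]
By Taylor's formula the new bracket is $-\mathcal B_\omega(h(y),h(x))$, which proves \eqref{eq:entropy}. For general $\omega$, take compactly supported $\omega_n\uparrow\omega$ and use monotone convergence on the left.
\end{proof}

The left side of \eqref{eq:entropy} contains differences of $h$ rather than its gradient. An ordinary Poincar\'e inequality controls such differences with no loss in the dimension.

\begin{lemma}[Nonlocal Poincar\'e inequality]\label{lem:poincare}
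Let $\varrho\in\cP$ satisfy $P(\varrho)<\infty$. For every continuous $g\in L^2(\varrho)$,
\[
\Var_\varrho g\le(4+P(\varrho))\int\mathcal E_g\,d\varrho,\qquad
\mathcal E_g(y):=\int G_2(x-y)\,(g(x)-g(y))^2\,dx.
\]
\end{lemma}

\begin{proof}
Truncation does not increase $\mathcal E_g$, so we may assume $g$ is bounded. Then $\phi:=G_4*g$ is bounded and $C^1$ with bounded gradient. Let $\tau$ be a standard exponential variable and $\Xi$ an independent standard Gaussian vector, and put $Y=g(y+\sqrt{2\tau}\,\Xi)-g(y)$. By (F1) and differentiation of the heat kernel,
\[
\mathcal E_g(y)=\E Y^2,\qquad
\phi(y)-g(y)=\E[\tau Y],\qquad
e\cdot\nabla\phi(y)=\E\bigl[\sqrt{\tau/2}\,(e\cdot\Xi)\,Y\bigr]
\]
for each unit vector $e$. Cauchy--Schwarz gives $|\phi-g|^2\le2\mathcal E_g$ and $|\nabla\phi|^2\le\mathcal E_g/2$. Insert these bounds in
$\Var_\varrho g\le2\int|g-\phi|^2d\varrho+2P(\varrho)\int|\nabla\phi|^2d\varrho$.
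\end{proof}

The last tool uses the fact that $u_q-u_p$ is $m$ orders smoother than a measure.

\begin{lemma}[Interpolation and deconvolution]\label{lem:interp}
Let $p\ne q$, $f=u_q-u_p$ and $D=D(p,q)$. Then $(1-\Delta)f$ is a finite measure, and
\[
\text{\rm(a)}\quad\|(1-\Delta)f\|\le17m\,D^{1-2/m},\qquad\qquad
\text{\rm(b)}\quad\dBL(p,q)\le9m\,D^{1/m}.
\]
\end{lemma}

\begin{proof}
Put $\mu=q-p$ and $\beta=m/2$. Then $\|\mu\|\le2$ and $(1-\Delta)f=G_{m-2}*\mu$.

(a) The case $m=2$ is immediate. Otherwise write $\beta=n+\theta$ with an integer $n\ge1$ and $0<\theta\le1$. Fix $\varphi\in C_c(\R^d)$ with $|\varphi|\le1$, and let $\gamma(s)=e^{-s}\int\varphi\,(H_s*\mu)$, so that $|\gamma(s)|\le2e^{-s}$. For $a>0$ and $t\ge0$, (F1) gives
\[
g_a(t):=\frac1{\Gamma(a)}\int_t^\infty(s-t)^{a-1}\gamma(s)\,ds
=e^{-t}\int\varphi\,(H_t*G_{2a}*\mu),
\]
where $H_0=\delta_0$. In particular $|g_\beta|\le2D$, and $g_a'=-g_{a-1}$ for $a>1$. Moreover,
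\[
|g_\theta(t)-g_\theta(0)|
\le\frac2{\Gamma(\theta)}\Bigl(\int_0^ts^{\theta-1}ds+\int_t^\infty\bigl((s-t)^{\theta-1}-s^{\theta-1}\bigr)ds\Bigr)
\le\frac{4t^\theta}{\Gamma(\theta+1)}.
\]
Let $\Pi$ be the Taylor polynomial of $g_\beta$ at $0$ of order $n$. Integrating the last bound $n$ times gives $|g_\beta(t)-\Pi(t)|\le4t^\beta/\Gamma(\beta+1)$. Hence $|\Pi|\le6D$ on $[0,t_0]$, where
\[
t_0:=(\Gamma(\beta+1)D)^{1/\beta}\ge(\beta/e)D^{1/\beta}.
\]
Markov's inequality states that $|\Pi'|\le2n^2t_0^{-1}\sup_{[0,t_0]}|\Pi|$ on $[0,t_0]$ for polynomials of degree at most $n$. Therefore
\[
\Bigl|\int\varphi\,(G_{m-2}*\mu)\Bigr|=|\Pi'(0)|\le12e\beta D^{1-1/\beta}\le17mD^{1-2/m}.
\]

(b) Let $\eps=\sqrt2D^{1/m}$. Since $\dBL\le2$, we may assume $\eps<1$. Put $\kappa_\eps=\eps^{-d}\kappa(\cdot/\eps)$, and let $J$ be convolution with $(1-\eps^2)\eps^{-d}G_2(\cdot/\eps)$. The symbol of $1-J$ is $\eps^2(1+|\xi|^2)/(1+\eps^2|\xi|^2)$, so
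\[
\kappa_\eps*\mu=\eps^{-m}(1-J)^\beta f.
\]
For $0<a\le1$ the binomial series bounds the norm of $(1-J)^a$ on $L^1$ by $2$. Thus $(1-J)^{\beta-1}$ has norm at most $2^\beta$. If $\|\varphi\|_\infty\le1$ and $\operatorname{Lip}\varphi\le1$, the second moments in (F1) give
\[
\|\varphi-\kappa_\eps*\varphi\|_\infty\le\eps\sqrt{md}\le m\eps,\qquad
\|(1-J)\varphi\|_\infty\le\eps^2+\eps\sqrt{2d}\le2m\eps.
\]
Moving one factor $1-J$ onto $\varphi$, we obtain
\[
\Bigl|\int\varphi\,d\mu\Bigr|\le2m\eps+\eps^{-m}\cdot2m\eps\cdot2^\beta\cdot2D=6m\eps\le9mD^{1/m}.\qedhere
\]
\end{proof}

\subsection{Explicit stability from field values}\label{ss:main}

\noindent For a Borel set $\Omega$ of positive Lebesgue measure, let $P_\Omega$ be the Poincar\'e constant of the density $u_p\mathbf 1_\Omega/\int_\Omega u_p$, and put
\[
A_\Omega:=62\,(4+P_\Omega)\,\frac{\sqrt{m+I}}{m},\qquad
T_\Omega:=\max\Bigl\{\int_{\Omega^c}u_p,\ \int_{\Omega^c}u_q\Bigr\}.
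\]
The constant $A_\Omega$ does not depend on $q$. If $\Omega$ is a bounded box, it is finite for every $p$, by comparison with the uniform density as in (F4). The choice $\Omega=\R^d$ is allowed and gives $T_\Omega=0$.

\begin{theorem}[Stability from field values]\label{thm:main}
Let $\kappa=G_m$ with $m=d+2\nu\ge2$. Let $p,q\in\cP$ and suppose $P_\Omega<\infty$. Then $D=D(p,q)$ and $\cL=\cL(p,q)$ satisfy
\begin{equation}\label{eq:master}
(D-T_\Omega)_+^{3/2}\le A_\Omega\,D^{\frac12-\frac1m}\,\cL.
\end{equation}
In particular,
\begin{equation}\label{eq:box}
D\le\max\bigl\{(3A_\Omega\cL)^{\frac m{m+1}},\ 2T_\Omega\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\cL<\infty$ and $\lambda:=D-T_\Omega>0$. Note that $\lambda\le D\le1$. We apply the entropy identity with a weight concentrated near the crossing level:
\[
\omega(t):=\frac1{\lambda+|t-1|},\qquad
\Theta(t):=2\sgn(t-1)\bigl(\sqrt{\lambda+|t-1|}-\sqrt\lambda\bigr).
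\]
Then $\Theta'=\sqrt\omega$. The function $g:=\Theta(h)$ is continuous, and it lies in $L^2(u_p)$ because $g^2\le4|h-1|$.

\emph{Step 1: the variance of $g$.} Both $(u_q-u_p)_+$ and $(u_q-u_p)_-$ have integral $D$, and each has integral at most $T_\Omega$ over $\Omega^c$. Hence $\int_\Omega(h-1)_\pm u_p\ge\lambda$. The function $\psi(s)=4(\sqrt{\lambda+s}-\sqrt\lambda)^2$ is convex and increasing on $[0,\infty)$, with $\psi(0)=0$. By Jensen's inequality for the density $u_p$,
\[
\int_\Omega g_\pm^2\,u_p=\int\psi\bigl(\mathbf 1_\Omega(h-1)_\pm\bigr)u_p
\ge\psi(\lambda)=4(\sqrt2-1)^2\lambda\ge\tfrac23\lambda.
\]
We have $(g-c)^2\ge g_+^2$ when $c\le0$, and $(g-c)^2\ge g_-^2$ when $c\ge0$. Lemma~\ref{lem:poincare}, applied to the normalized restriction of $u_p$ to $\Omega$, therefore yields
\begin{equation}\label{eq:step1}
\tfrac23\lambda\le\min_{c\in\R}\int_\Omega(g-c)^2u_p\le(4+P_\Omega)\int\mathcal E_g\,u_p.
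\end{equation}

\emph{Step 2: comparison with the entropy.} Fix $t>0$ and put $W=\lambda+|t-1|$. If $|s-t|=r$, then
\[
\lambda+|s-1|\ge\lambda+\bigl||t-1|-r\bigr|\ge|W-r|.
\]
So for $a>0$ with $L:=|a-t|>0$,
\[
\frac{\Theta(a)-\Theta(t)}{a-t}\le\frac1L\int_0^L|W-r|^{-1/2}dr\le\tfrac52W^{-1/2}=\tfrac52\Theta'(t).
\]
Indeed, the average is at most $2W^{-1/2}$ when $L\le W$, and it equals $\frac{2(1+v)}{1+v^2}W^{-1/2}$ when $L=(1+v^2)W$ with $v>0$. It follows that
\[
(\Theta(a)-\Theta(b))^2=2\int_b^a(\Theta(a)-\Theta(t))\,\Theta'(t)\,dt\le5\,\mathcal B_\omega(a,b).
\]
Proposition~\ref{prop:entropy} and Cauchy--Schwarz now give
\begin{equation}\label{eq:step2}
\int\mathcal E_g\,u_p\le\frac5m\,\cL\,Q,\qquad Q^2:=\int\omega(h)^2|\nabla h|^2u_q.
\end{equation}

\emph{Step 3: the gradient term.} Put $S^2:=\int\omega(h)^2|\nabla h|^2u_p$. It is finite by Lemma~\ref{lem:score}, since $h\omega(h)\le1/\lambda$. On $\{h\le2\}$ we have $u_q\le2u_p$, and on $\{h>2\}$ we have $h\omega(h)\le2$. Hence
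\begin{equation}\label{eq:QS}
Q^2\le2S^2+16I.
\end{equation}
Let $\zeta(t)=(t-1)\omega(t)/\lambda$, so that $\zeta'=\omega^2$ and $|\zeta|\le1/\lambda$. With $f=u_q-u_p=(h-1)u_p$ we have $u_p\nabla h=\nabla f-(h-1)\nabla u_p$, and so
\[
S^2=\int\nabla f\cdot\nabla\zeta(h)-\int(h-1)\,\omega(h)^2\,\nabla u_p\cdot\nabla h.
\]
Because $|h-1|\omega(h)\le1$, the second integrand has $L^1$ norm at most $\sqrt I\,S$. In particular the first integrand is also integrable.

We integrate the first term by parts. To justify this, note that $f\in H^1_{\mathrm{loc}}$ and that $\Delta f$ is a finite measure. By mollification, $\Delta f$ may be tested against $\chi(\cdot/\rho)\zeta(h)\in C_c\cap H^1$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. The term containing $\nabla\chi$ is at most $C\|\nabla f\|_{L^1}/(\lambda\rho)$ and disappears as $\rho\to\infty$. Using $f\zeta(h)\ge0$ and Lemma~\ref{lem:interp}(a), we get
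\[
\int\nabla f\cdot\nabla\zeta(h)=\int\zeta(h)\,d\bigl((1-\Delta)f\bigr)-\int f\zeta(h)\le17mR,
\qquad R:=\frac{D^{1-2/m}}\lambda\ge1.
\]
Thus $S^2\le17mR+\sqrt I\,S$, whence $S^2\le34mR+I$. By \eqref{eq:QS},
\begin{equation}\label{eq:step3}
Q^2\le68mR+18I\le68(m+I)R.
\end{equation}

Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, and using $\frac{15}2\sqrt{68}<62$, we find $\lambda\le A_\Omega\cL\sqrt R$. This is \eqref{eq:master}. If $D>2T_\Omega$, then $\lambda>D/2$, so $D^{1+1/m}\le2^{3/2}A_\Omega\cL$. This proves \eqref{eq:box}.
\end{proof}

\subsection{Global and finite-sample bounds}\label{ss:cons}

\noindent When $u_p$ satisfies a Poincar\'e inequality on the whole space, the tail term disappears and nothing has to be known about the model law.

\begin{corollary}[Global stability without tightness]\label{cor:global}
Suppose $P(u_p)<\infty$ and put $A=A_{\R^d}$. For every $q\in\cP$,
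\begin{equation}\label{eq:global}
D(p,q)\le\bigl(A\,\cL(p,q)\bigr)^{\frac m{m+1}},\qquad
\dBL(p,q)\le9m\bigl(A\,\cL(p,q)\bigr)^{\frac1{m+1}}.
\end{equation}
In particular, $\cL(p,q_n)\to0$ implies that $q_n\to p$ weakly. The hypothesis holds whenever $M_p:=\int M\,dp<\infty$, in which case $P(u_p)\le M_p^2P(\kappa)<\infty$. For the Laplace kernel, \eqref{eq:laplace} holds.
\end{corollary}

\begin{proof}
Take $\Omega=\R^d$ in \eqref{eq:master}, and then apply Lemma~\ref{lem:interp}(b). This gives \eqref{eq:global}.

Since $M$ is even, $\kappa(x)/M(y)\le\kappa(x-y)\le M(y)\kappa(x)$. Integration and Jensen's inequality give $\kappa/M_p\le u_p\le M_p\kappa$, so $P(u_p)\le M_p^2P(\kappa)$ by (F4). With $\langle x\rangle=(1+|x|^2)^{1/2}$, the kernel is comparable to $e^{-U}$ for $U=\langle x\rangle-(\nu-\frac12)\log\langle x\rangle$. Hence $P(\kappa)<\infty$, again by (F4).

The Laplace kernel is radial and log-concave, so $P(\kappa)\le Cm$. For this kernel we also have $I\le1$, $1\le M(y)\le e^{|y|}$ and $m=d+1$, which gives \eqref{eq:laplace}.
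\end{proof}

This is consistent with the mass-escape example of \cite{lc}. There the field is observed on fixed compact sets, whereas the weight $u_q$ follows the escaping mass.

\begin{corollary}[Finite-sample bound]\label{cor:sample}
Let $p,q\in\cP$ be arbitrary. Let $\hat p$ and $\hat q$ be the empirical measures of $n$ samples from each, all $2n$ samples being independent. Put
\[
\hat A:=62\bigl(4+M_{\hat p}^2P(\kappa)\bigr)\sqrt{m+I}/m.
\]
For $0<\eta<1$, with probability at least $1-\eta$,
\[
D(p,q)\le\bigl(\hat A\,\cL(\hat p,\hat q)\bigr)^{\frac m{m+1}}+\sqrt{\frac{\log(1/\eta)}n}.
\]
\end{corollary}

\begin{proof}
Convexity of the norm gives $\E D(\hat p,\hat q)\ge D(p,q)$. Changing one sample changes $D(\hat p,\hat q)$ by at most $1/n$. By the bounded differences inequality \cite{mcd}, $D(\hat p,\hat q)$ falls more than $t$ below its mean with probability at most $e^{-nt^2}$. Finally $M_{\hat p}<\infty$, so Corollary~\ref{cor:global} applies to $(\hat p,\hat q)$.
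\end{proof}

The right side involves $p$ and $q$ only through the samples.

\subsection{Sharpness of the exponents and of the tail condition}\label{ss:sharp}

\noindent A perturbation $\mu$ of frequency $N$ has $u_\mu$ of order $N^{-m}$ and $w_\mu$ of order $N^{-m-1}$. Where $w_p=0$, only the smaller of these enters the field. We therefore construct a target whose mean shift vanishes on a ball.

\begin{theorem}[Optimality of the exponents]\label{thm:sharp}
There are a bounded, compactly supported probability density $p$ and probability densities $q_N$ with $|q_N-p|\le p/2$ such that, for some $c,C>0$ and all large $N$,
\[
\sup_{\R^d}|V_{p,q_N}|\le CN^{-m-1},\qquad
D(p,q_N)\ge cN^{-m},\qquad
\dBL(p,q_N)\ge cN^{-1}.
\]
Consequently, neither exponent in \eqref{eq:global} can be increased, whatever constant depending on $p$ is allowed.
\end{theorem}

\begin{proof}
Fix an integer $k$ with $2k>m+2$, and $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$. For $L>3$ and $g\in L^\infty(\R^d)$, define
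\[
\mathcal Kg:=G_{2k-m-2}*(1-\Delta)^k\bigl[\chi\cdot\bigl(G_{m+2}*(g\mathbf 1_{B_L^c})\bigr)\bigr].
\]
By (F2) for $G_{m+2}$, the function in square brackets is smooth, with $C^{2k}$ norm at most $C\|g\|_\infty\int_{|z|>L-2}G_{m+2}$. Choose $L$ so large that $\mathcal K$ has norm at most $1/3$ on $L^\infty$. The Neumann series gives a solution of $g=1+\mathcal Kg$ with $|g-1|\le1/2$. On $B_1$ we have $G_{m+2}*\mathcal Kg=G_{m+2}*(g\mathbf 1_{B_L^c})$, and therefore
\[
G_{m+2}*(g\mathbf 1_{B_L})=1+G_{m+2}*\mathcal Kg-G_{m+2}*(g\mathbf 1_{B_L^c})=1\qquad\text{on }B_1.
\]
Let $p$ be the normalization of $g\mathbf 1_{B_L}$. By \eqref{eq:comp}, $w_p=0$ on $B_1$.

Choose an even, nonzero $\varphi\in C_c^\infty(B_{1/2})$ with $0\le\varphi\le p/2$, and put
\[
\mu_N(dy)=\varphi(y)\sin(Ny_1)\,dy,\qquad q_N=p+\mu_N.
\]
The perturbation is odd, so $q_N$ is a probability density. Also $u_{q_N}\ge u_p/2\ge c\kappa$.

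On $B_1$, \eqref{eq:flux} reads $u_{q_N}V=-w_{\mu_N}$. By \eqref{eq:comp} and Fourier inversion,
\[
\|w_{\mu_N}\|_\infty\le C\int(1+|\xi|)^{-m-1}|\widehat\varphi(\xi-Ne_1)|\,d\xi\le CN^{-m-1}.
\]
The last step uses $1+N\le(1+|\xi|)(1+|\xi-Ne_1|)$ and the rapid decay of $\widehat\varphi$.

For $|x|\ge1$, let $a(x)=x+w_p(x)/u_p(x)$. This is an average of points of $B_L$, so $|a(x)|\le L$. By \eqref{eq:flux},
\[
u_{q_N}(x)V(x)=\int(a(x)-y)\,\kappa(x-y)\,\varphi(y)\sin(Ny_1)\,dy.
\]
Here $|x-y|\ge1/2$ on the support of $\varphi$. By (F2), the $j$th derivative in $y_1$ of the factor multiplying the sine is bounded by $C_j\kappa(x)$. Integrating by parts $j\ge m+1$ times gives $|V(x)|\le CN^{-m-1}$. This proves the bound on the field.

Testing against $N^{-1}\sin(Ny_1)$ gives $\dBL(p,q_N)\ge N^{-1}\int\varphi\sin^2(Ny_1)\,dy\ge c/N$ for large $N$. The bound on $D$ follows from Lemma~\ref{lem:interp}(b). The final assertion holds because $\cL\le\sup|V|$ and $M_p<\infty$.
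\end{proof}

For $\nu\ge1/2$, Corollary~\ref{cor:global} applies when $\int e^{|y|}dp<\infty$. For smaller $\nu$, any exponential moment of rate greater than $1$ suffices. Rates below $1$ never suffice.

\begin{counterexample}[Escape below the critical exponential rate]\label{cex:tail}
Let $y_j=4^je_1$ and $p=\sum_{j\ge1}c_j\delta_{y_j}$, with $c_j\propto\exp(-4^j+2^j)$. Then $\int e^{\theta|y|}dp<\infty$ for every $\theta<1$. Nevertheless $\cL(p,\delta_{y_n})\to0$, while $\delta_{y_n}$ escapes to infinity.
\end{counterexample}

\begin{proof}
The moment bound is immediate. Write $\kappa_j=\kappa(\cdot-y_j)$ and $R_{jn}=|y_j-y_n|$. The field is $V=\sum_j(y_j-y_n)c_j\kappa_j/u_p$. Jensen's inequality and the bound $u_p\ge\sqrt{c_jc_n\kappa_j\kappa_n}$ give
\[
\cL(p,\delta_{y_n})^2\le\sum_{j\ne n}R_{jn}^2\sqrt{c_j/c_n}\int\sqrt{\kappa_j\kappa_n}.
\]
Let $s(x)=|x-y_j|+|x-y_n|\ge R_{jn}$. By (F2), $\sqrt{\kappa_j\kappa_n}\le C(1+s)^\nu e^{-s/2}$, and $\{s\le t\}$ has volume at most $Ct^d$. Summing over unit intervals of values of $s$, we obtain
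\[
\cL(p,\delta_{y_n})^2\le C\sum_{j\ne n}R_{jn}^{\nu+d+2}\sqrt{c_j/c_n}\;e^{-R_{jn}/2}.
\]
For $j<n$ we have $R_{jn}\le4^n$ and $\sqrt{c_j/c_n}\,e^{-R_{jn}/2}=e^{(2^j-2^n)/2}\le e^{-2^{n-2}}$. For $j>n$ we have $c_j\le c_n$ and $\frac34\,4^j\le R_{jn}\le4^j$. Both parts of the sum therefore tend to zero.
\end{proof}

\begin{remark}[Kernel comparison]
The Gaussian kernel admits no H\"older bound for $\dBL$. Let $\kappa$ and $p$ both be the standard Gaussian density, and let $q_N=(1+\frac12\sin Ny_1)p$. A Gaussian integral gives $h(x)=1+\frac12e^{-N^2/4}\sin(Nx_1/2)$. Hence $|V|=|\nabla\log h|\le Ne^{-N^2/4}$, while $\dBL(p,q_N)\ge c/N$. The preference for Mat\'ern kernels in \cite{lc} comes from comparing two upper bounds. Together with \eqref{eq:global}, this example shows that the actual moduli of stability differ.
\end{remark}

\section{Conclusion}

For Mat\'ern kernels, two distinct laws always produce a nonzero drift somewhere on the set where their smoothed densities agree. The entropy identity makes this quantitative by summing the flux of the field over the level sets of the density ratio. With a Poincar\'e inequality for the smoothed target, it bounds the smoothed error by $\cL^{m/(m+1)}$ and the weak error by $\cL^{1/(m+1)}$, uniformly over model laws. Both powers are optimal.

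We leave three questions open. The first is to find the optimal exponents for product kernels and for the remaining case $d=1$, $\nu<1/2$. The second is whether the same exponents hold with the $L^1(u_q)$ norm of the field in place of $\cL$. The third is whether $D$ is bounded linearly by $\cL$ for targets whose mean shift has only nondegenerate zeros.

\end{document}
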